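# Implicit Bias of Batch Normalization without Uniform Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a batch-normalized linear classifier is known to equalize the margins of all training points, provided that some classifier does so. This condition typically fails when samples outnumber features, and it always fails when the classes overlap. We determine the limiting classifier without it. On separable data, for every step size $\eta<8$ and almost every initialization, the classifier converges in direction to the maximum margin solution in the norm of the data covariance $\Sigma$. On partly separable data, the step size enters the limit. For every $\eta>0$, almost every run that minimizes the loss converges to the maximum margin solution in the norm of $\Sigma+(\eta\lambda/2)I$, where $\lambda$ is the top curvature of the loss on the inseparable points. When the overlap is balanced and $\lambda$ is simple, we prove that such runs fill a nonempty open set. As a consequence, one pair of conflicting labels can raise the Euclidean margin on the remaining data by an arbitrarily large factor.

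## 1 Introduction

Training with the logistic loss often has no finite solution. The weights can grow in many directions that drive the loss to its infimum, and the optimizer chooses among them. This *implicit bias* determines how far the decision boundary lies from the data. For a plain linear model, gradient descent chooses the Euclidean maximum margin direction, both on separable data (Soudry et al., 2018) and on the separable part of general data (Ji and Telgarsky, 2019).

Batch normalization (Ioffe and Szegedy, 2015) changes the choice. Cao et al. (2023) showed that a batch-normalized linear model approaches a *uniform margin* classifier, assuming that the equations $y_i\langle x_i,w\rangle=1$ have a common solution. With more samples than features, these equations are generically inconsistent. The general theory of homogeneous and near-homogeneous networks does not fill this gap, because it excludes normalization layers (Cai et al., 2025).

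This work removes the assumption. The answer depends on whether the data contain an inseparable part. Separable points contribute curvature that vanishes during training, while inseparable points contribute curvature that persists. The persistent curvature caps the effective step size of the normalized model, and the cap changes which separating direction is learned. Two examples show the size of the effect. They are worked out in Section 5.

**Example 1.** Take $(1,\delta)$ with label $+1$ and $-(2,\delta)$ with label $-1$. The limiting classifier uses only the second feature. Its Euclidean margin is $\delta$, although a margin of $1$ is available.

**Example 2.** Append a zero coordinate to these points, and add the point $(0,0,R)$ once with each label. The new points say nothing about the first two features. Yet the limiting margin on the original points is now at least $(1+12/(\eta R^2))^{-1/2}$, however small $\delta$ is.

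Our results can be stated informally as follows.

**Theorem 1.1** (Informal version of Theorem 4.1). *On separable data, training succeeds from almost every initialization and maximizes the margin of the whitened data.*

**Theorem 1.2** (Informal version of Theorems 4.2 and 4.3). *On partly separable data, almost every run that minimizes the loss maximizes the margin after a damped whitening. The damping is half the step size times the top curvature of the inseparable part. For balanced overlap with a simple top eigenvalue, an open set of runs minimizes the loss.*

## 2 Related Works

**Batch normalization:** The closest work is Cao et al. (2023), whose model we use. They obtain a convergence rate under the uniform margin assumption, for small steps and suitably scaled initializations. Arora et al. (2019) and Cai et al. (2019) show that growth of the weight norm tunes the effective step size automatically. We use their norm identity. Ergen et al. (2022) find a whitening effect in the optimal solutions of regularized, batch-normalized ReLU networks.

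**Implicit bias:** The split of a dataset into separable and inseparable parts follows Ji and Telgarsky (2019). We adapt the monotone normalized margin of Lyu and Li (2020), and in one step the monotone dual objective of Ji and Telgarsky (2021). Without normalization, the limit on separable data does not depend on the step size (Wu et al., 2023). Do et al. (2026) prove directional convergence of gradient flow for all definable $C^1$ potentials. Our question is which direction is selected, and with finite steps.

**Edge of stability:** Cohen et al. (2021) observed that the top Hessian eigenvalue often settles near $2/\eta$. Damian et al. (2023) explain this through a feedback between oscillation and curvature. Under assumptions along the trajectory, they couple gradient descent to a constrained descent over a finite horizon. Lyu et al. (2022) analyze a related feedback for normalized networks with weight decay. Our constrained limit dynamics and oscillator energy are instances of their picture.

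We know of no earlier result that identifies the limit of the batch-normalized classifier on partly separable data, or that exhibits its dependence on the step size.

## 3 Problem Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_\Sigma=(w^T\Sigma w)^{1/2}$. For a quantity $A$ along a run, $A^+$ is its next value and $\Delta A=A^+-A$. The symbols $O(\cdot)$, $\lesssim$, $\asymp$ and the constants $c,C>0$ may depend on the data, $\Sigma$ and $\eta$, but not on time.

### 3.2 Data

The data are nonzero $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i=\pm1$. Put $z_i=y_ix_i$ and
$$L(\beta)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-\langle z_i,\beta\rangle}\big),\qquad L^*=\inf L .$$
Let $\mathcal P$ consist of those $i$ for which some $u$ has $\langle z_i,u\rangle>0$ and $\langle z_j,u\rangle\ge0$ for all $j$. The remaining indices form the *core* $\mathcal C$. The data are *separable* if $\mathcal C=\emptyset$, and *partly separable* if both sets are nonempty. If $\mathcal P=\emptyset$, the loss has a unique minimizer on the span of the data, so we exclude this case.

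Let $S=\operatorname{span}\{z_i:i\in\mathcal C\}$. The subscripts $\parallel$ and $\perp$ denote projections onto $S$ and $S^\perp$. The part $L_{\mathcal C}$ of the loss contributed by the core has a unique minimizer $b^*\in S$ (Lemma A.1). Put $H=\nabla^2L_{\mathcal C}(b^*)$, and list its distinct eigenvalues on $S$ as $\lambda=\lambda_1>\lambda_2>\dots>0$.

For $\mu\ge0$, define the *damped maximum margin solution*
$$u(\mu)=\arg\min\big\{u^T(\Sigma+\mu I)u:\ u\in S^\perp,\ \langle z_i,u\rangle\ge1\text{ for all }i\in\mathcal P\big\}.\tag{1}$$

### 3.3 Model

The parameters are $\theta=(w,\gamma)$ with $w\neq0$. The score of an input $x$ is $\langle\beta,x\rangle$, where
$$r=\|w\|_\Sigma,\qquad v=w/r,\qquad a=\gamma/r,\qquad \beta=\gamma v=aw .$$
Batch normalization takes $\Sigma=\frac1n\sum_ix_ix_i^T$. If this matrix is singular, we work in the span of the data, since the rest of $w$ neither moves nor affects the loss.

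Our proofs allow any $\Sigma\succ0$, which also covers weight normalization ($\Sigma=I$). Let $\Lambda$ be the least number with $\frac1n\sum_iz_iz_i^T\preceq\Lambda\Sigma$. For batch normalization, $\Lambda=1$.

We run gradient descent on $f(\theta)=L(\beta(\theta))$ with a constant step size $\eta$. With $g=-\nabla L(\beta)$, the update is
$$\Delta\gamma=\eta\langle g,v\rangle,\qquad \Delta w=a\,(\eta g-\Delta\gamma\,\Sigma v).\tag{2}$$
Since $\Delta w\perp w$,
$$\|w^+\|^2=\|w\|^2+\|\Delta w\|^2.\tag{3}$$
We call $h=\eta a^2$ the *effective step size*. A different step size for $w$ can be absorbed by rescaling $w_0$.

## 4 Main Results

### 4.1 Motivation

The following heuristic explains the formulas and is not used in the proofs.

Late in training, $\beta_\parallel$ performs gradient descent on $L_{\mathcal C}$ with step size about $h$. This is stable only for $h\le2/\lambda$. Meanwhile the points in $\mathcal P$ push $\gamma$, and with it $h$, upward. At the threshold, $\beta_\parallel$ oscillates. By (3) the oscillation inflates $w$, which holds $h$ at $2/\lambda$.

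Now rewrite (2) as $\eta g=\Delta w/a+\Delta\gamma\,\Sigma v$. If $v$ and $a$ settle, summation gives
$$\eta\sum_tg_t\approx(\Sigma+a^{-2}I)\beta,\qquad a^{-2}=\eta\lambda/2 .$$
Up to a vector in $S$, the left side is a nonnegative combination of the points in $\mathcal P$, dominated by those of least margin. This is the optimality condition for (1). Without a core, nothing stops $a$ from growing, and the damping disappears.

### 4.2 Theorems

**Theorem 4.1** (Separable data). *Let the data be separable and $0<\eta<8/\Lambda$. Every run either satisfies*
$$L(\beta_t)\to0\qquad\text{and}\qquad\beta_t/\ln t\to u(0),$$
*or converges to a point with $\gamma=0$. The second case occurs only for a Lebesgue null set of initializations $(w_0,\gamma_0)$.*

**Uniform margins as a special case.** For batch normalization, $u^T\Sigma u$ is the mean squared margin. Under the constraints of (1) it is at least $1$, with equality exactly when all margins equal $1$. So $u(0)$ is the uniform margin classifier whenever one exists.

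**Theorem 4.2** (Partly separable data). *Let the data be partly separable and $\eta>0$. Outside a null set of initializations, every run with $L(\beta_t)\to L^*$ satisfies*
$$h_t\to2/\lambda\qquad\text{and}\qquad\beta_t/\ln t\to u(\eta\lambda/2).$$

**No step size is small enough.** Almost every run that minimizes the loss ends at the stability threshold, however small $\eta$ is. Descent lemmas do not apply there, so the existence of such runs needs its own proof.

**Theorem 4.3** (Loss convergence for balanced overlap). *Let the data be partly separable with $\sum_{i\in\mathcal C}z_i=0$, and let $\lambda$ be a simple eigenvalue of $H$. For every $\eta>0$ there is a nonempty open set of initializations from which*
$$L(\beta_t)\to L^*,\qquad h_t\to2/\lambda,\qquad\beta_t/\ln t\to u(\eta\lambda/2).$$

The balance condition says that $b^*=0$. It holds, for instance, when each input in the core appears equally often with both labels.

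## 5 Towards robust margins

The distance from the points in $\mathcal P$ to the boundary of $u(\mu)$ is $1/\|u(\mu)\|$. Adding the optimality inequalities of (1) for two values of $\mu$ shows that this distance is nondecreasing in $\mu$. Larger steps therefore never reduce the limiting margin in Theorem 4.2.

Let $u(\infty)$ be the feasible point of least Euclidean norm. Let $s_-\le s_+$ be the extreme values of $u^T\Sigma u$ on the unit sphere of $S^\perp$. Comparing the objective of (1) at $u(\mu)$ and at $u(\infty)$ gives
$$\frac1{\|u(\mu)\|}\ \ge\ \sqrt{\frac{s_-+\mu}{s_++\mu}}\cdot\frac1{\|u(\infty)\|}.$$
Once $\eta\lambda/2\ge s_+$, the limit attains at least $1/\sqrt2$ of the best Euclidean margin, whatever the condition number of $\Sigma$.

In Example 1, the vector $(0,1/\delta)$ has uniform margins, so it equals $u(0)$.

In Example 2, Theorems 4.2 and 4.3 apply with $\lambda=R^2/8$ and $\mu=\eta R^2/16$. The vector $(1,0,0)$ is feasible with objective $5/4+\mu$, and every feasible $u$ has $u^T\Sigma u\ge1/2$. Hence $\|u(\mu)\|^2\le1+3/(4\mu)=1+12/(\eta R^2)$.

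## 6 Discussion and Conclusion

The family $u(\mu)$ describes the implicit bias of the batch-normalized linear classifier, with $\mu=0$ on separable data and $\mu=\eta\lambda/2$ on partly separable data.

**Limitations.** Theorem 4.1 assumes nothing about the trajectory. Theorem 4.2 assumes that the loss is minimized, and Theorem 4.3 verifies this only on an open set and for balanced cores. We do not prove that the loss is minimized from almost every initialization on partly separable data. For unbalanced cores this may be false, since logistic regression can have stable cycles at step sizes below $2/\lambda$ (Meng et al., 2024).

## A Proofs

Let $F(\theta)=\theta-\eta\nabla f(\theta)$. The symmetry $\theta\mapsto-\theta$ commutes with $F$ and preserves $\beta$, and we use it to fix the sign of $\gamma$. The map $\beta(\theta)$ is positively homogeneous of degree one, with derivative
$$J(\dot w,\dot\gamma)=a\big(\dot w-\langle\Sigma v,\dot w\rangle v\big)+\dot\gamma v .$$
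Its second derivative is $O((1+|a|)/r)$. The update is $\Delta\theta=\eta J^Tg$.

### A.1 Preliminaries

Put $M(\beta)=\min_{i\in\mathcal P}\langle z_i,\beta\rangle$.

**Lemma A.1** (Decomposition; Ji and Telgarsky, 2019). *Problem (1) is feasible, and $L_{\mathcal C}$ has a unique minimizer $b^*$ on $S$. Moreover, $L(\beta_t)\to L^*$ if and only if $(\beta_t)_\parallel\to b^*$ and $M(\beta_t)\to\infty$.*

*Proof.* Summing and scaling the vectors in the definition of $\mathcal P$ gives a feasible $u$. Suppose $b\in S$ has nonnegative margins on $\mathcal C$. For large $k$, the vector $b+ku$ has nonnegative margins on all points, so its margins on $\mathcal C$ vanish. Hence $b=0$. Thus $L_{\mathcal C}$ is coercive on $S$, where its Hessian is also positive definite. The ray $b^*+ku$ shows that $L^*=L_{\mathcal C}(b^*)$, and the equivalence follows. ∎

For $i\in\mathcal P$ let $p_i=(1+e^{\langle z_i,\beta\rangle})^{-1}$, and define
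$$G=\frac1n\sum_{i\in\mathcal P}p_i,\qquad\pi_i=\frac{p_i}{nG},\qquad q=\sum_{i\in\mathcal P}\pi_iz_i,\qquad\psi=-\ln G .$$
Then $g=-\nabla L_{\mathcal C}(\beta_\parallel)+Gq$. Comparison with a point of least margin gives $\pi_i\le2\exp(\max(M,0)-\langle z_i,\beta\rangle)$. Therefore
$$\langle q,\beta\rangle\le\max(M,0)+O(1),\qquad\text{and}\qquad\langle q,\beta\rangle=M+O(1)=\psi+O(1)\ \text{ if }M\ge0.\tag{4}$$
Differentiating in $\beta$ and using $p_i\le nG$ gives
$$\nabla\psi=q+O(G),\qquad\nabla q=-\operatorname{Cov}_\pi(z)+O(G).\tag{5}$$
The second derivatives of $\psi$ and $q$ are bounded.

We also use an elementary fact. If $\tau_t\uparrow\infty$ and $k>0$, then
$$\Delta\tau_t=e^{-(k+o(1))\tau_t}\quad\Longrightarrow\quad k\tau_t\sim\ln t.\tag{6}$$
Indeed, the increments of $e^{k'\tau_t}$ tend to $\infty$ for $k'>k$ and to $0$ for $0<k'<k$.

The next lemma is a form of the stable manifold argument used by Lee et al. (2016).

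**Lemma A.2** (Null sets). *Let $W$ be a Borel set of parameters and $U\ne\{0\}$ a subspace. Put $\mathcal K=\{\zeta:\|\zeta_{U^\perp}\|\le\|\zeta_U\|\}$. Suppose that whenever $\theta,\tilde\theta\in W$ and $\zeta=\tilde\theta-\theta\in\mathcal K$, the difference $\zeta^+=F(\tilde\theta)-F(\theta)$ satisfies*
$$\|\zeta\|\le C,\qquad\zeta^+\in\mathcal K,\qquad\|\zeta_U^+\|\ge(1+c)\|\zeta_U\| .$$
*Then the initializations whose runs eventually remain in $W$ form a null set.*

*Proof.* Two runs that remain in $W$ forever cannot differ initially by a nonzero element of $U$, since their difference would grow without bound. So $\bigcap_{t\ge0}F^{-t}(W)$ is null by Fubini's theorem.

It remains to show that preimages of null sets under $F$ are null. Fix $v$ and $\gamma$, and let $\|w\|\to\infty$. Then $\det\nabla F\to1-\eta\,v^T\nabla^2L(\gamma v)v$, which is nonzero for large $\gamma$. Thus the analytic function $\det\nabla F$ vanishes identically on no component of the domain. So $F$ is a local diffeomorphism off a closed null set, which suffices. ∎

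### A.2 Separable data

Let $m=1/\|u(0)\|_\Sigma$ and $u^*=m\,u(0)$. Then $u^*$ is the unique maximizer of $M$ on $\{\|v\|_\Sigma=1\}$, with value $m$. Call a run *successful* if it satisfies the first alternative of Theorem 4.1.

**Lemma A.3** (Capture). *For each $\epsilon>0$ there is a $\Gamma$, depending also on $\|w_0\|$, with the following property. If $|\gamma|\ge\Gamma$ and $\langle q,\beta\rangle\ge\epsilon|\gamma|$ at some time, then the run is successful.*

*Proof.* Take $\gamma>0$ and put $\Phi=\psi/\gamma-\gamma^{-1/2}$. For large $\Gamma$, the hypothesis and (4) give $\Phi\ge\epsilon/2$.

Consider any time with $\gamma\ge\Gamma$ and $\Phi\ge\epsilon/2$. Then $G\le e^{-\epsilon\gamma/2}$ and $\langle q,v\rangle=\psi/\gamma+O(1/\gamma)$. Hence $\Delta\gamma=\eta G\langle q,v\rangle\ge\eta\epsilon G/4$. Since $\|w\|\ge\|w_0\|$, we have $J=O(\gamma)$. With $\tilde q=q-\langle q,v\rangle\Sigma v$, Taylor's formula and (5) give
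$$\Delta\psi=\eta G\big(a^2\|\tilde q\|^2+\langle q,v\rangle^2\big)+O(\gamma^4G^2).$$
It follows that $\Delta(\psi/\gamma)=(\eta G/\gamma^+)\big(a^2\|\tilde q\|^2+O(1/\gamma)\big)$. The increment of $-\gamma^{-1/2}$ is at least $c\epsilon G\gamma^{-3/2}$, which absorbs the error for large $\Gamma$. Therefore
$$\Delta\Phi\ge\eta Ga^2\|\tilde q\|^2/\gamma^+.\tag{7}$$
So the conditions $\gamma\ge\Gamma$ and $\Phi\ge\epsilon/2$ persist.

Since $G$ is bounded below while $\gamma$ is bounded, $\gamma\uparrow\infty$. Also $\|\Delta w\|^2\lesssim\gamma^2G^2\lesssim\Delta\gamma/\gamma^2$, so $w$ is bounded by (3).

The sequence $\Phi=M(v)+o(1)$ increases to a limit that is at most $m$. Suppose the limit is less than $m$. Then $\langle\tilde q,u^*\rangle\ge m-\langle q,v\rangle$ is eventually bounded away from zero. By (7), $\Delta\Phi\gtrsim\gamma\Delta\gamma$, which is impossible for bounded $\Phi$. Hence $v\to u^*$. Finally, (6) gives $m\gamma_t\sim\ln t$. ∎

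**Proof of Theorem 4.1.** Consider a run that is not successful.

*Step 1: $\gamma$ is small relative to $w$.* Fix a small $\epsilon$. Take $\Gamma$ from Lemma A.3, enlarged so that $\Gamma\ge\eta\sqrt\Lambda\ge|\Delta\gamma|$.

Suppose $|\gamma_t|\ge\Gamma$, and let $s$ be the least index with $|\gamma|\ge\Gamma$ throughout $[s,t]$. On this interval $\gamma$ has one sign, say positive, and $\langle q,v\rangle<\epsilon$. Also $\gamma_s\le\max(|\gamma_0|,2\Gamma)$. All sums below run over $s\le j<t$.

Put $A=\sum\eta\gamma_jG_j$. The steps with $\Delta\gamma>0$ contribute at most $\epsilon A$ to $\sum\gamma_j|\Delta\gamma_j|$. Since $\Delta(\gamma^2)=(2\gamma+\Delta\gamma)\Delta\gamma$ and $\gamma\le2\gamma+\Delta\gamma\le3\gamma$, we obtain
$$\gamma_t^2\le\gamma_s^2+3\epsilon A,\qquad\sum\gamma_j|\Delta\gamma_j|\le\gamma_s^2+4\epsilon A .$$
By (2) and $\langle q,u^*\rangle\ge m$,
$$\|w\|\langle\Delta w,u^*\rangle\ge c\,\eta\gamma G-C\gamma|\Delta\gamma|,$$
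with $c,C$ independent of $\epsilon$. Since $\|w_j\|$ is nondecreasing, summation by parts bounds the sum of the left side by $3\|u^*\|\|w_t\|^2$. For small $\epsilon$ this gives $A\lesssim\|w_t\|^2+\gamma_s^2$. Hence, at all times,
$$\gamma_t^2\le C_\epsilon+C\epsilon\|w_t\|^2,\tag{8}$$
where only $C_\epsilon$ depends on $\epsilon$ and the initialization.

*Step 2: the run is bounded.* We have $\partial_\gamma^2f\le\Lambda/4$, together with
$$\|\partial_\gamma\nabla_wf\|\lesssim\frac{1+|\gamma|}{\|w\|},\qquad\|\nabla_w^2f\|\lesssim\frac{1+\gamma^2}{\|w\|^2}.$$
Every point of the segment $[w,w^+]$ has norm at least $\|w\|$. Change $\gamma$ first and then $w$, and apply Young's inequality to the cross term. Since $\eta<8/\Lambda$, this yields
$$\Delta f\le-c(\Delta\gamma)^2-\Big(\frac1\eta-\frac{C(1+\gamma^2)}{\|w\|^2}\Big)\|\Delta w\|^2.\tag{9}$$
If $\|w\|\to\infty$, then (8) gives $\gamma/\|w\|\to0$, and (9) gives $\sum\|\Delta w\|^2<\infty$. This contradicts (3). So $w$ is bounded, and by (8) so is $\gamma$. Now (3) and (9) give $\sum\|\Delta\theta\|^2<\infty$.

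*Step 3: the run converges.* Every limit point is critical, so it satisfies $\langle g,v\rangle=0$ and $\gamma g=0$. Separability gives $g\ne0$. Thus $\gamma_t\to0$ and $\langle g^\circ,w_t\rangle\to0$, where $g^\circ=-\nabla L(0)$. By (2),
$$\Delta w=\eta ag^\circ+O(\gamma^2+|\gamma\Delta\gamma|).$$
Eventually $|\gamma|\lesssim\|\Delta w\|$, so the error term is summable. The component of $w_t$ orthogonal to $g^\circ$ therefore converges, and so does $\theta_t$.

*Step 4: such runs are exceptional.* At the limit, $\nabla_w^2f=0$ and $\partial_\gamma\nabla_wf=-g^\circ/r\ne0$. The Hessian is thus indefinite, and the symmetric matrix $\nabla F$ has spectral radius above $1$. Lemma A.2 applies to a small ball about the limit, with $U$ spanned by the eigenvectors of largest modulus. Countably many such open balls cover all critical points. ∎

### A.3 Partly separable data

Fix a run with $L(\beta_t)\to L^*$, and put $b=\beta_\parallel-b^*$. By Lemma A.1, the quantities $b$, $G$ and $g$ tend to zero, and $M\to\infty$. Thus $|\gamma|\to\infty$ with bounded increments, and we may assume $\gamma\to+\infty$. By (2), $\Delta\theta=o(\|\theta\|)$.

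We study rescaled limits of the run, in the manner of Benaïm et al. (2005). Time is measured by the increasing clocks
$$\tau_t=\eta\sum_{j<t}G_j,\qquad\sigma_t=\tau_t+\|w_t\| .$$
Call $\theta$ *regular* if $w\neq0$ and $\gamma>0$. Let $Q(\beta)$ be the convex hull of those $z_i$, $i\in\mathcal P$, that attain $M(\beta)$.

**Lemma A.4** (Limit paths). *Let $t_k\to\infty$ and $T_k=\|\theta_{t_k}\|$. Suppose that $\theta_{t_k}/T_k$ tends to a regular point $\theta^\circ$, and let $\mathcal B$ be a small closed ball about $\theta^\circ$. Interpolate $(\theta_t,\tau_t-\tau_{t_k})/T_k$ linearly as a function of $(\sigma_t-\sigma_{t_k})/T_k$.*

*There is a $\delta>0$, depending only on $\mathcal B$, such that for large $k$ the parameter paths stay in $\mathcal B$ on $[0,\delta]$. A subsequence converges uniformly there to a Lipschitz path $(\theta,\tau)$ with $w\in S^\perp$ and $M\ge0$. Almost everywhere on this path:*

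1. *$w'=a(\tau'q-\gamma'\Sigma v)_\perp$ for some $q\in Q(\beta)$;*
2. *$\tau'\ge0$, $\|w\|'\ge0$ and $\tau'+\|w\|'=1$;*
3. *$\|w\|'=0$ unless $h=2/\lambda_j$ for some $j$.*

*Proof.* Write $T=T_k$, and consider the times from $t_k$ until the run leaves $T\mathcal B$. Constants may depend on $\mathcal B$. At these times $a\asymp1$, $v_\parallel=\beta_\parallel/\gamma=O(1/T)$ and $w_\parallel=O(1)$. A smooth function of $\theta$ that is homogeneous of degree zero changes by $O(\|g\|/T)$ per step.

*The clock controls quadratic terms.* Since $H$ is positive definite on $S$, we have $\|b\|+G\asymp\|g\|+G$. Also
$$\Delta\gamma=\eta\langle g_\parallel,v_\parallel\rangle+O(G)=O(G+\|g\|/T).$$
So (2) gives $\|g\|\lesssim\|\Delta w\|+G$. By (3), $\Delta\|w\|\asymp\|\Delta w\|^2/T$. Therefore
$$G+(\|g\|^2+\|b\|^2)/T\ \lesssim\ \Delta\sigma\ \lesssim\ 1.\tag{10}$$

*Removing the oscillation.* Let $B(\theta)$ be the compression of $JJ^T$ to $S$. It is positive definite because $J$ is onto, and along the run it equals $a^2I+O(1/T)$. Taylor's formula gives
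$$\Delta b=\eta Bg_\parallel+O(G+\|g\|^2/T).\tag{11}$$
Put $\chi=\langle B^{-1}v_\parallel,b\rangle$, which is $O(\|b\|/T)$. By (10) and (11),
$$\Delta\chi=\eta\langle g_\parallel,v_\parallel\rangle+O(\Delta\sigma)=\Delta\gamma+O(\Delta\sigma).$$
Define $\hat\gamma=\gamma-\chi$ and $\hat w=w_\perp+\chi\,a(\Sigma v)_\perp$. Projecting (2) onto $S^\perp$ and using $g_\perp=Gq_\perp$ gives
$$\Delta\hat\gamma=O(\Delta\sigma),\qquad\Delta\hat w=a(\Delta\tau\,q-\Delta\hat\gamma\,\Sigma v)_\perp+O(\Delta\sigma/T).\tag{12}$$
The last error term is $\chi^+\Delta\big(a(\Sigma v)_\perp\big)$, bounded by (10).

*Passing to the limit.* The point $(\hat w,\hat\gamma)=\theta+O(1)$ has increments $O(\Delta\sigma)$. The run leaves $T\mathcal B$ because $\gamma\to\infty$, and this takes clock time at least $2\delta T$ for some $\delta>0$.

Apply the Arzelà–Ascoli theorem to the rescaled $\hat w$, $\hat\gamma$ and the sums $\tau^i=\eta\sum_jG_j\pi_{i,j}$. Along a subsequence they converge uniformly, and their derivatives converge weak-$*$. The coefficients in (12) converge uniformly. Wherever $\langle z_i,\beta\rangle>M(\beta)$ on the limit path, the bound on $\pi_i$ preceding (4) gives $(\tau^i)'=0$. This proves item 1. Item 2 follows from the definition of $\sigma$.

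For item 3, take a compact interval on which the limiting $h$ avoids every $2/\lambda_j$. On the corresponding steps, (11) reads
$$b^+=(I-hH)b+o(\|b\|)+O(G).$$
Let $b^{(j)}$ be the component of $b$ in the $j$th eigenspace, and put $Z=\sum_j\operatorname{sign}(h\lambda_j-2)\|b^{(j)}\|^2$. For large $k$ the signs are constant on these steps, and $\Delta Z\ge c\|b\|^2-CG^2$. Summing gives
$$\sum\|g\|^2\lesssim1+\sum G^2\lesssim T .$$
So $\|w\|$ grows by $O(1)$, which vanishes after rescaling. ∎

For regular $\theta\in S^\perp\times\mathbb R$, define
$$Kq=\big(a(q-\langle q,v\rangle\Sigma v)_\perp,\ \langle q,v\rangle\big),\qquad N=\big(-a(\Sigma v)_\perp,\ 1\big).$$
On $S^\perp\times\mathbb R$, the derivative of $\beta$ is $K^T$ and the gradient of $a$ is $N/r$. By homogeneity, $\langle Kq,\theta\rangle=\langle q,\beta\rangle$ and $\langle N,\theta\rangle=0$. Also $Kq\ne0$ for $q\in Q(\beta)$, because $\langle q_\perp,u(0)\rangle\ge1$.

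Let $\theta^{(j)}$ be the regular unit vector at which $h=2/\lambda_j$ and $\beta$ is a positive multiple of $u(\eta\lambda_j/2)$. Put $m_j=M(\beta(\theta^{(j)}))>0$.

**Lemma A.5** (Monotone margin). *Along a limit path, $M$ is strictly increasing and $M/\|\theta\|$ is nondecreasing. If the latter is constant, then the path lies on the ray of some $\theta^{(j)}$, and $\|\theta\|'=m_j\tau'$.*

*Proof.* All identities below hold almost everywhere. Put $D=\tau'\langle q,v\rangle-\gamma'$. Item 1 says that
$$\theta'=\tau'Kq-DN,$$
and it gives $\langle w,w'\rangle=\gamma D$. By item 3, $D$ vanishes outside finitely many level sets of $a$. On those sets $a'=0$. Hence $D\langle N,\theta'\rangle=0$.

Next, $M'=\langle q,\beta'\rangle$, because $\langle z_i,\beta\rangle-M$ is at a minimum whenever $i$ attains $M$. Therefore
$$\|\theta'\|^2=\tau'M',\qquad\langle\theta,\theta'\rangle=\tau'M .$$
If $\theta'=0$, then $D=0$ and $\tau'=1$, which forces $Kq=0$. This is impossible, so $\theta'\neq0$, $\tau'>0$ and $M'>0$. Moreover,
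$$\Big(\frac M{\|\theta\|}\Big)'=\frac{\|\theta'\|^2-\langle\theta,\theta'\rangle^2/\|\theta\|^2}{\tau'\|\theta\|}\ge0 .$$

If this vanishes throughout, then $\theta'=\alpha\theta$ with $\alpha\ne0$. Item 2 gives $\alpha>0$, and item 3 then gives $h=2/\lambda_j$ for some $j$. Item 1 becomes
$$\big((\Sigma+a^{-2}I)\beta\big)_\perp=(\tau'/\alpha)\,q_\perp,\qquad a^{-2}=\eta\lambda_j/2 .$$
Pairing with $\beta$ shows that $M>0$. So $\beta/M$ satisfies the optimality conditions of the strictly convex problem (1). The formula for $\|\theta\|'$ follows from $\langle\theta,\theta'\rangle=\tau'M$. ∎

**Lemma A.6** (Possible limits). *Either $h_t\to\infty$, or there is a $j$ with $h_t\to2/\lambda_j$ and $\beta_t/\ln t\to u(\eta\lambda_j/2)$.*

*Proof.* We use a crossing argument twice. Let $\varphi$ be a function of $\theta/\|\theta\|$ that is continuous near the limit points of the run's directions. Suppose
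$$\liminf\varphi_t<\ell'<\ell<\limsup\varphi_t .$$
Choose times $t_k\to\infty$ with $\varphi_{t_k}\ge\ell$, after which $\varphi$ stays below $\ell$ until it falls below $\ell'$. Since $\Delta\theta=o(\|\theta\|)$, the directions at these times have a limit point $\theta^\circ$ with $\varphi(\theta^\circ)=\ell$. If $\theta^\circ$ is regular, apply Lemma A.4 with a ball on which $\varphi>\ell'$. This gives a limit path that starts at level $\ell$ and never exceeds it.

*First take $\varphi=\gamma/\|\theta\|\in(0,1)$*, so that $h\asymp\varphi^2/(1-\varphi^2)$. Suppose $\ell$ is close to $0$ or to $1$. For a small ball, the path then avoids all thresholds $2/\lambda_j$. So $\|w\|$ is constant and $\gamma\gamma'=M$, which is positive after time zero by Lemma A.5. Thus $\varphi$ increases strictly, a contradiction. Consequently $\varphi_t\to1$, or $\varphi_t\to0$, or $\varphi_t$ eventually stays in a compact subset of $(0,1)$.

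If $\varphi_t\to1$, then $h_t\to\infty$.

If $\varphi_t\to0$, then $a\to0$ and $\|w\|\to\infty$. On the segments $[\theta_t,\theta_{t+1}]$ we have $J=(0,v)+o(1)$ and $v^T\nabla^2L\,v=O(\|v_\parallel\|^2+G)\to0$. So $\nabla^2f\to0$ on these segments, and the descent lemma gives $\sum\|\Delta\theta\|^2<\infty$. This contradicts (3).

In the remaining case all limit points of the directions are regular. *Now take $\varphi=M/\|\theta\|$.* If it does not converge, choose $\ell$ different from every $m_j$. By Lemma A.5, $\varphi$ is constant on the resulting path, so $\ell=m_j$ for some $j$. This contradiction shows that $\varphi_t$ converges.

Hence $\varphi$ is constant on every limit path, and every limit point of $\theta_t/\|\theta_t\|$ is some $\theta^{(j)}$. These points are finite in number and the increments of the direction vanish, so the direction converges to one of them.

It remains to find the scale. Split time into consecutive windows, where the window starting at $t$ has clock length $\delta\|\theta_t\|/2+O(1)$. By Lemmas A.4 and A.5, $\|\theta\|$ grows by a factor at least $1+c$ across each late window. Within the window, $\|\theta\|-m_j\tau$ changes by $o(\|\theta_t\|)$. Summing over windows gives $\|\theta_t\|\sim m_j\tau_t$, so $M_t\sim m_j^2\tau_t$. Since $\Delta\tau=e^{-M+O(1)}$, (6) gives $M_t\sim\ln t$. Finally, $\beta_t/M_t\to u(\eta\lambda_j/2)$. ∎

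**Proof of Theorem 4.2.** By Lemma A.6, it suffices to show that runs with $L\to L^*$ and $\liminf h_t>h_1$ are exceptional, for each rational $h_1>2/\lambda$. Up to sign, such a run eventually stays in
$$W=\{\gamma\ge1/\epsilon,\ \ \|b\|\le\epsilon,\ \ G\le\epsilon,\ \ h\ge h_1\}.$$
We verify the hypotheses of Lemma A.2 for small $\epsilon$. Take $U$ to be the top eigenspace of $H$ in the $w$ coordinates. Constants may depend on $h_1$, but not on $\epsilon$.

Let $\theta,\tilde\theta\in W$ with $\zeta=\tilde\theta-\theta\in\mathcal K$. Then $\|\zeta\|\le\sqrt2\,\|\tilde w_\parallel-w_\parallel\|$. On $W$ we have $\|w_\parallel\|\lesssim\epsilon\|w\|$ and $\|w\|\lesssim\gamma$. So $\|\zeta\|\lesssim\epsilon\|w\|$, and $a$ varies by a factor $1+O(\epsilon)$ on the segment from $\theta$ to $\tilde\theta$. It follows that
$$\tilde a(\tilde w_\parallel-w_\parallel)=\tilde\beta_\parallel-(\tilde a/a)\beta_\parallel=O(\epsilon).$$
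Thus $\|\zeta\|\lesssim\epsilon/a\lesssim1$. Since $\|J\|\lesssim a$, the predictor $\beta$ varies by $O(\epsilon)$ on the segment.

On that segment, $\nabla^2L=H+O(\epsilon)$, $v_\parallel=O(\epsilon)$, and the second derivative of $\beta$ is $O(a^2/\gamma)=O(\epsilon a^2)$. Extend $H$ by zero to the $\gamma$ coordinate, and evaluate $h$ at $\theta$. Then
$$\zeta^+=(I-hH)\zeta+O(\epsilon h\|\zeta\|).$$
The matrix $I-hH$ scales $U$ by the modulus $h\lambda-1$. On $U^\perp$ its norm is at most
$$\max(1,h\lambda_2-1)\le h\lambda-1-ch,$$
uniformly in $h\ge h_1$, where $\lambda_2=0$ if there is no second eigenvalue. For small $\epsilon$,
$$\|\zeta^+_U\|\ge(h\lambda-1-ch/2)\|\zeta_U\|\ge\|\zeta^+_{U^\perp}\| .$$
The middle factor is at least $1+ch_1/2$, so Lemma A.2 applies. ∎

### A.4 Balanced overlap

**Proof of Theorem 4.3.** We construct an invariant region with nonempty interior. In it, the oscillation is just large enough to hold $h$ at the threshold. Put $\mu=\eta\lambda/2$, $\bar a=\mu^{-1/2}$, $\bar\theta=(\bar w,\bar\gamma)=\theta^{(1)}$ and $\bar m=m_1$.

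The balance condition gives $b^*=0$ and
$$\nabla L_{\mathcal C}(b)=\frac1{2n}\sum_{i\in\mathcal C}\tanh\frac{\langle z_i,b\rangle}2\,z_i=Hb-\frac1{48n}\sum_{i\in\mathcal C}\langle z_i,b\rangle^3z_i+O(\|b\|^5).\tag{13}$$
Let $\mathbf e$ be a unit top eigenvector of $H$, and put
$$\kappa=\frac{\eta\bar a^4}{48n}\sum_{i\in\mathcal C}\langle z_i,\mathbf e\rangle^4>0 .$$

*Step 1: geometry near the target.* On the cone $\{a=\bar a\}\subset S^\perp\times\mathbb R$ we have $\|\theta\|^2=\beta^T(\Sigma+\mu I)\beta$. So $\bar\theta$ is the unique unit vector of this cone that maximizes $M$. The optimality conditions of (1) give $\bar q\in Q(\beta(\bar\theta))$ with $\bar q_\perp=\bar m\big((\Sigma+\mu I)\beta(\bar\theta)\big)_\perp$. Substitution shows that, at $\bar\theta$,
$$K\bar q=\bar m\big(\bar\theta+(\|\bar w\|^2/\bar\gamma)N\big).\tag{14}$$

Let $Vq$ be the component of $Kq$ orthogonal to $N$, and let $\bar V$ be this map at $\bar\theta$. It is injective on $S^\perp$, because $\beta=\bar aw$ on the cone.

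Let $\pi$ be any distribution on $\mathcal P$ and $q=\sum\pi_iz_i$. Then $\langle\bar Vq,\bar\theta\rangle\ge\bar m$. So $\|\bar Vq\|\ge\bar m$, with equality only if $q_\perp=\bar q_\perp$. Put
$$\mathcal V(\pi)=\operatorname{Var}_{i\sim\pi}\langle\bar Vz_i,\bar Vq\rangle .$$
If $\mathcal V(\pi)=0$, then $\bar Vq$ is the least-norm point of the affine hull of $\{\bar Vz_i:\pi_i>0\}$. There are finitely many such points. By (14) and compactness, we can therefore fix $\delta_1>0$ such that
$$\begin{aligned}\langle N,Kq\rangle&\ge c\ \text{ at }\bar\theta&&\text{if }\ \|\bar Vq\|^2\le\bar m^2+2\delta_1,\\ \mathcal V(\pi)&\ge c&&\text{if }\ \delta_1/2\le\|\bar Vq\|^2-\bar m^2\le\delta_1.\end{aligned}\tag{15}$$

*Step 2: the region.* Write $\vartheta=(w_\perp,\gamma)$ and $w_\parallel=x\mathbf e+\check w$, where $x$ is a scalar and $\check w\perp\mathbf e$. From now on $r,v,a,h,\beta,G,\pi,q,\psi,K,N,V$ are evaluated at $\vartheta$. A tilde marks values at the full parameter $\theta$. Define
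$$y=\lambda h-2,\qquad D=\frac{\eta G\langle N,Kq\rangle}{\|N\|^2},\qquad\omega=\Big(\frac{2\eta\lambda a\|N\|^2D}r\Big)^{1/2},\qquad\nu=\frac{\kappa\gamma D}{\lambda h},$$
$$\rho=G\langle q,v\rangle-\frac{\lambda a^2x^2}\gamma,\qquad\phi=\frac{2\lambda h\langle\Sigma v,\mathbf e\rangle x^2}r+\eta a\langle Gq-\rho\Sigma v,\mathbf e\rangle,\qquad\hat x=x-\frac\phi2 .$$
The oscillator coordinates and their energy are
$$\xi=\ln\frac{\lambda h\hat x^2}{\gamma D},\qquad Y=\frac{y-\nu}\omega,\qquad E=Y^2+e^\xi-1-\xi-\frac\nu\omega\,\xi Y .$$

We choose $\delta_2$ small and then $\Gamma$ large. Implicit constants do not depend on these two choices. Let $\Omega$ consist of the points with $\vartheta$ regular and

- (i) $\|\vartheta\|\ge\Gamma$ and $\psi/\|\vartheta\|-\|\vartheta\|^{-1/8}\ge\bar m-\delta_2$;
- (ii) $\|\bar Vq\|^2\le\bar m^2+\delta_1$;
- (iii) $|y|\le1/\|\vartheta\|$, $|x|\le1$ and $\|\check w\|\le x^2$;
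- (iv) $|\xi|\le1/2$, $|Y|\le1/2$ and $E\le\gamma^{-1/2}$.

By (i), (iii) and (4), the direction of $\vartheta$ is as close to $\bar\theta$ as we wish, and $G\le e^{-c\gamma}$. By (ii) and (15), $D\asymp G$, so the quantities above are well defined. Since $\phi=O(G+x^2/\gamma)$, condition (iv) gives
$$x^2\asymp\nu\asymp\gamma G,\qquad\omega\asymp\sqrt{G/\gamma}\asymp|x|/\gamma,\qquad y=O(\omega),\qquad\rho,\phi=O(G).\tag{16}$$
As $G$ is exponentially small in $\gamma$, both $|x|^3$ and $\nu^2/\omega$ are $O(G)$, and $\nu/\omega$ is small. Hence $E\asymp\xi^2+Y^2$ and $\xi,Y=O(\gamma^{-1/4})$.

*Step 3: one step from $\Omega$.* We have
$$\tilde a=a\Big(1-\frac{\langle\Sigma v,w_\parallel\rangle}r+O(x^2/\gamma^2)\Big),\qquad\tilde v=v+O(|x|/\gamma),\qquad\tilde G\tilde q=Gq+O(G|x|).$$
Also $\tilde\beta_\parallel=\tilde aw_\parallel$ and $\tilde v_\parallel=\tilde aw_\parallel/\gamma$. Insert these and (13) into (2). This gives $\Delta\gamma=\eta\rho+O(G|x|)$, and then
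$$\Delta\vartheta=\eta G\,Kq-\frac{\lambda hx^2}\gamma N+O(G|x|)=\eta G\,Vq-D(e^\xi-1)N+O(G|x|),\tag{17}$$
$$x^+=-(1+y)x+\kappa x^3+\phi+O(G|x|),\qquad\check w^+=(I-hH)\check w+O(G).\tag{18}$$

In particular $\Delta\vartheta=O(G)$, so each of $\gamma,h,G,D,\omega,\nu$ changes by a factor $1+O(G)$. By (16) and (18), $x^+=-x+O(G)$, so $\Delta\phi=O(G|x|)$. The shift by $\phi/2$ thus removes the forcing term from (18):
$$\hat x^+=-\big(1+y-\kappa\hat x^2+O(G)\big)\hat x,\qquad\kappa\hat x^2=\nu e^\xi .$$
Since $\nabla a=N/r$, equation (17) gives $\Delta y=-\omega^2(e^\xi-1)+O(G\omega)$. Together these yield the damped oscillator
$$\Delta\xi=2\omega Y-2\nu(e^\xi-1)+O(G),\qquad\Delta Y=-\omega(e^\xi-1)+O(G).\tag{19}$$

*Step 4: $\Omega$ is invariant.* We check the four conditions at the next iterate.

For (iv), expand $E$ using (19) and $\omega^2+\nu^2/\omega=O(G)$:
$$\Delta E=-\nu\big(2(e^\xi-1)^2+2Y^2-\xi(e^\xi-1)\big)+O(G)\le-c\nu E+CG .$$
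Because $\nu\asymp\gamma G$ and $\Delta\gamma=O(G)$, for large $\Gamma$ we get
$$E^+\le(1-c\nu)\gamma^{-1/2}+CG\le(\gamma^+)^{-1/2}.$$
Also $\xi^+,Y^+=O(\gamma^{-1/4})$.

For (iii), $y^+$ and $x^+$ are exponentially small in $\gamma$. Since $\lambda$ is simple, $I-hH$ has norm at most $1-c$ on $S\cap\mathbf e^\perp$. By (16) and (18),
$$\|\check w^+\|\le(1-c)x^2+O(x^2/\gamma)\le(x^+)^2 .$$

For (i), equation (17) gives $\Delta\vartheta=\eta G\big(Vq+O(\gamma^{-1/4})\big)$. Put $m_\vartheta=\psi/\|\vartheta\|$. By (4), $\langle Vq,\vartheta\rangle=\psi+O(1)$, so $\|Vq\|\ge m_\vartheta-O(1/\gamma)$. By (5),
$$\Delta\psi=\eta G\big(\|Vq\|^2+O(\gamma^{-1/4})\big),\qquad\Delta\|\vartheta\|=\eta G\big(m_\vartheta+O(\gamma^{-1/4})\big)\ge cG .$$
Hence $\Delta m_\vartheta\ge-CG\gamma^{-5/4}$. The increment of $-\|\vartheta\|^{-1/8}$ is at least $cG\gamma^{-9/8}$, which is larger in magnitude.

For (ii), we have $\Delta\beta=\eta G\big(V^TVq+O(\gamma^{-1/4})\big)$. By (5),
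$$\Delta\|\bar Vq\|^2=-2\eta G\big(\mathcal V(\pi)+o(1)\big),$$
where $o(1)$ tends to zero as $\delta_2\to0$ and $\Gamma\to\infty$. If $\|\bar Vq\|^2\ge\bar m^2+\delta_1/2$, this increment is negative by (15). Otherwise it is $O(G)$, and so less than $\delta_1/2$.

*Step 5: $\Omega$ has interior points.* For large $R$, let $\beta_R$ maximize $\psi$ on the ellipsoid $\{\beta\in S^\perp:\beta^T(\Sigma+\mu I)\beta\le R^2\}$. By (4), $\psi(\beta_R)=\bar mR+O(1)$ and $\beta_R/R\to\beta(\bar\theta)$.

By (5) and the Lagrange condition, $q_\perp+O(G)$ is a multiple of $\big((\Sigma+\mu I)\beta_R\big)_\perp$. Pairing with $\beta_R/R$ identifies the multiple and shows that $q_\perp\to\bar q_\perp$ as $R\to\infty$.

Keep $\beta=\beta_R$ fixed and vary $a$, setting $\vartheta=(\beta/a,\|\beta\|_\Sigma)$. Since $\nu$ is exponentially small, the intermediate value theorem gives an $a$ near $\bar a$ with $y=\nu$. It then gives an $x\in(0,1)$ with $\xi=0$. Take $\check w=0$. All the inequalities (i)–(iv) hold strictly at this point, and so on a neighborhood of it.

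*Step 6: conclusion.* A run started in $\Omega$ stays there and has $\Delta\|\vartheta\|\ge cG$. Since $G$ is bounded below on bounded sets, $\|\vartheta\|\to\infty$. By (i) and (16), $G$, $w_\parallel$ and $y$ tend to zero. So the loss tends to $L^*$ and the effective step size tends to $2/\lambda$. Lemma A.6, with $j=1$, gives the remaining claim. ∎
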